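# Sharp thresholds for feature screening in large scale cluster analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The COSCI procedure of Banerjee, Mukherjee and Radchenko scores a feature by the largest merge in its convex clustering tree. Their main theorem bounds a trimmed version of the scores of $p$ smooth unimodal noise features by $b\ln(p\vee n)/n$ when $p\le e^{\kappa n}$, with unspecified $b$ and $\kappa$. We prove a non-asymptotic bound for the untrimmed scores which has the exact exponent and holds for all bounded densities with finite variance. The exponent determines how many noise features a given threshold can screen out, and it yields a necessary and sufficient condition for the logarithmic rate. For unimodal noise we obtain that rate with explicit constants, for all $n$ and $p$, without smoothness or moment assumptions. We also identify the optimal constant whenever $\ln p=o(n)$, and we compute the exponent for Gaussian noise.

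## 1. Introduction

This paper concerns the removal of non-informative features ahead of a cluster analysis in which both the sample size and the dimension are large. Banerjee, Mukherjee and Radchenko [1] introduced a scalable method for this task, called COSCI. It builds a univariate convex clustering tree for each feature $j$, records the size $S_j$ of the largest merge, and keeps the features whose score reaches a threshold. The method succeeds when the largest score of a noise feature stays below that threshold.

Let $\mathcal I_N$ index the noise features, let $p=|\mathcal I_N|$, and let $n$ be the sample size. Write $S_j(\tau)\le S_j$ for the score obtained by ignoring merges located outside the sample quantiles of orders $\tau$ and $1-\tau$. Theorem 1 of [1] assumes two regularity conditions, C1 and C2, which we recall in Appendix A.1.5. It states that for each $\tau>0$ there are positive $b,\kappa,c_1,c_2$ such that

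$$
\Pr\Big\{\max_{j\in\mathcal I_N}S_j(\tau)\le b\,\frac{\ln(p\vee n)}n\Big\}\ge1-c_1p^{-c_2}\qquad\text{if }p\le e^{\kappa n}.\tag{1}
$$

The constants are not identified and may depend on $\tau$, whereas the algorithm itself uses $\tau=0$.

We work with the untrimmed maximum $S_{\max}=\max_{j\in\mathcal I_N}S_j$. Our main result bounds the probability that a score reaches $\alpha$ by a polynomial in $n$ times $\exp\{-(n-2/\alpha)J(\alpha)\}$, where $J$ is a minimal relative entropy. Unimodality is not needed, and the rate $J(\alpha)$ is exact. Thus a threshold $\alpha$ tolerates $\exp\{nJ(\alpha)+o(n)\}$ noise features. For unimodal noise we remove the trimming, the restriction on $p$, and the smoothness and moment assumptions from (1). We also show that the logarithmic rate holds for a unimodal density exactly when the set on which it is maximal has probability less than $1/2$.

Independent Gaussian noise illustrates the results. When $\ln p=o(n)$, the largest score is asymptotic to $b^*\ln(np)/n$, where $b^*\approx88.8$. This approximation fails for exponential $p$: scores of $1/4$ already occur at $p=e^{0.0011n}$. The largest possible score, $1/2$, is reached when $n^{-1}\ln p$ passes $J(1/2)\approx0.170$.

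### 1.1. Connections to related statistical literature

The solution path of convex clustering with an $\ell_1$ fusion penalty was studied by Hocking et al. [7] and Chiquet et al. [2]. Radchenko and Mukherjee [12] defined its population version and proved an $O_p(\ln n/n)$ bound for the small splits of one trimmed tree. Inequality (1) is the high-dimensional extension of that bound, and we know of no later published improvement. Other screening methods for clustering are analyzed in [8, 13]. The phase transitions of Jin et al. [8] concern sparse Gaussian mixtures and different statistics.

The merging algorithm coincides, up to a change of time, with a one-dimensional gravitating gas of sticky particles [9, 10]. For uniform initial positions, Lifshits and Shi [9, Theorem 3.3] found the exact logarithmic size of the largest cluster before a macroscopic cluster forms. The function $r-1-\ln r$ appears in their result, and we borrow their use of runs of small spacings. The COSCI score depends on the later stage, when a macroscopic cluster is already present and absorbs its neighbors in a non-uniform sample.

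Convex hull descriptions of sticky particles are classical [5]. The dual functions that we call barriers are familiar from partial balayage [6]. The proof of Theorem 1 builds on Csiszár's entropy argument for convex sets of measures [3]. The set relevant here is not convex, and we handle this by conditioning on the means of the two merging clusters.

### 1.2. Organization of the paper

Section 2 describes the score and states the main results. Section 3 evaluates the thresholds for specific noise distributions, and Section 4 contains concluding remarks. All proofs are in the Appendix.

## 2. Methodology and main results

The $n$ observations are independent and identically distributed, and feature $j$ has a density $f_j$. Dependence between features is arbitrary unless we say otherwise. For a single feature we write $f$, $P$, $P_n$ and $S$ for its density, distribution, empirical measure and score.

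*Univariate merging algorithm.* Sort the observations and start from $n$ singletons. At each step, merge the adjacent clusters $C<C'$ that minimize

$$
t=2n\,\frac{\bar x_{C'}-\bar x_C}{|C|+|C'|},\tag{2}
$$

where $\bar x_C$ is the mean of $C$. We call $t$ the time of the merge.

*Merge sizes.* A merge has size $(|C|\wedge|C'|)/n$ if $|C|+|C'|\ge n/2$, and size zero otherwise. The score $S$ is the largest size. This is the score in Algorithm 1 of [1].

*Barriers.* Let $\nu$ be a probability measure on $\mathbb R$ and let $h>0$. An *$h$-barrier* of $\nu$ is a continuous function $W\ge0$ on $\mathbb R$ with $W''=h-\nu$ in the sense of distributions. The derivative $W'$ can only jump downward. Hence, at a zero of $W$, we have $W'=0$ and $\nu$ has no atom. A barrier vanishing at $s$ is therefore given by

$$
W(x)=\frac h2(x-s)^2-\int_{[s\wedge x,\,s\vee x]}|x-y|\,\nu(dy).\tag{3}
$$

If $L<R$ are zeros of $W$, then $\nu(L,R)=h(R-L)$, and the conditional mean of $\nu$ on $(L,R)$ is $(L+R)/2$.

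For $0<\alpha\le1/2$, let $\Gamma_\alpha$ be the set of measures $\nu$ having a barrier with zeros $L<s<R$ such that

$$
\nu(L,s)\ge\alpha,\qquad\nu(s,R)\ge\alpha,\qquad\nu(L,R)\ge1/2 .
$$

Lemma 1 in the Appendix shows that $S\ge\alpha$ implies $P_n\in\Gamma_\alpha$. With $K$ denoting relative entropy, define

$$
J_f(\alpha)=\inf\{K(\nu\|P):\nu\in\Gamma_\alpha\}.\tag{4}
$$

This function is nondecreasing in $\alpha$ and invariant under changes of location and scale.

### 2.1. Theoretical support: The exact screening exponent

**Theorem 1.** *Suppose that $\sigma_j\|f_j\|_\infty\le B$ for all $j\in\mathcal I_N$, where $\sigma_j$ is the standard deviation of feature $j$. For all $p$, all $\alpha\in(0,1/2]$ and all $n>2/\alpha$,*

$$
\Pr(S_{\max}\ge\alpha)\le8B^2n^6\sum_{j\in\mathcal I_N}\exp\{-(n-2/\alpha)J_{f_j}(\alpha)\}.
$$

The only assumption is that the standardized densities are uniformly bounded, which is part of C1. The next result shows that the exponent cannot be improved for any density.

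**Theorem 2.** *For every density $f$ and every $\alpha\in(0,1/2]$,*

$$
\lim_{n\to\infty}n^{-1}\ln\Pr(S>\alpha-1/n)=-J_f(\alpha).
$$

*Consequently, suppose that all noise features have density $f$ and that $n^{-1}\ln p\to\kappa$. If $\kappa<J_f(\alpha)$, then $\Pr(S_{\max}\ge\alpha)\to0$. If $\kappa>J_f(\alpha)$ and the noise features are independent, then $\Pr(S_{\max}>\alpha-1/n)\to1$.*

We say that a class $\mathcal F$ of densities admits *logarithmic screening* if there are $b,\kappa>0$ such that $\Pr\{S_{\max}\le b\ln(p\vee n)/n\}\to1$ as $n\to\infty$, whenever $p\le e^{\kappa n}$ and the noise densities belong to $\mathcal F$.

**Corollary 1.** *A class $\mathcal F$ with uniformly bounded standardized densities admits logarithmic screening if and only if*

$$
\inf_{f\in\mathcal F}\ \inf_{0<\alpha\le1/2}J_f(\alpha)/\alpha>0 .
$$

*The condition is necessary for every class of densities.*

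Theorem 2 also locates the boundary of perfect screening. The limiting behavior of signal features is described in [12, Theorem 1].

**Corollary 2.** *Let the noise features have density $f$, with $n^{-1}\ln p\to\kappa$. Suppose that there is a fixed finite set of signal features, whose scores converge in probability to constants with minimum $s_*>0$. If $\kappa<J_f(\alpha)$ for some $\alpha<s_*$, then the threshold $\alpha$ selects exactly the signal features with probability tending to one. If the noise features are independent and $\kappa>J_f(\alpha)$ for some $\alpha\in(s_*,1/2]$, then, with probability tending to one, no threshold does.*

### 2.2. Theoretical support: Unimodal noise

We call $f$ unimodal if it is nondecreasing to the left of a point $z$ and nonincreasing to its right, and we set $f(z)=f(z-)\vee f(z+)$. Jumps, flat pieces and an infinite peak are allowed. Let $\omega(f)=P\{f=\sup f\}$ be the mass of the modal plateau.

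A bounded interval $(L,R)$ of positive mass has *height* $h=P(L,R)/(R-L)$ and *ratio* $h^{-1}\sup_{x\notin[L,R]}f(x)$. It is *balanced* if its conditional mean is its midpoint. It is *central* if it is balanced and its ratio is at most one. A central interval may extend beyond the support. Define

$$
\rho_m(f)=\sup\{\text{ratio of }(L,R):(L,R)\text{ is central and }P(L,R)\ge m\}.
$$

Lemma 2 in the Appendix shows that $0<\rho_m(f)<1$ whenever $\omega(f)<m<1$. Put $I(r)=r-1-\ln r$.

**Theorem 3.** *Let $m\in[1/4,1/2)$, and suppose that the noise densities are unimodal with $\rho_m(f_j)\le\rho<1$. Put $\varepsilon_0=(1-\rho)(1/2-m)/25$. For all $n$ and $p$, all integers $k\ge2$ and all $\varepsilon\in(0,\varepsilon_0]$,*

$$
\Pr(S_{\max}\ge k/n)\le np\exp\Big\{-(k-1)\,I\Big(\frac\rho{1-8\varepsilon}\Big)\Big\}+2p\,e^{-n\varepsilon^2/2}.\tag{5}
$$

*In particular, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

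$$
S_{\max}\le\frac1n\Big\{1+\varepsilon_0^{-2}\ln\frac{(n+2)p}\delta\Big\}.\tag{6}
$$

Appendix A.1.5 shows that C1 and C2 imply the hypothesis of Theorem 3 with $m=0.49$. Hence (1) holds with $\tau=0$, with no restriction on $p$, and with any prescribed $c_2$.

**Theorem 4.** *Let all noise features have the same unimodal density $f$, up to location and scale.*

*(i) Logarithmic screening holds if and only if $\omega(f)<1/2$.*

*(ii) Suppose that $\omega(f)<1/2$ and that $f$ is continuous at the endpoints of each central interval of mass $1/2$. If the noise features are independent and $\ln p=o(n)$, then*

$$
\frac{n\,S_{\max}}{\ln(np)}\longrightarrow\frac1{I\{\rho_{1/2}(f)\}}\qquad\text{in probability.}
$$

*The upper bound in this limit holds under arbitrary dependence.*

## 3. Choice of the screening threshold

### 3.1. Subexponential dimension

In the setting of Theorem 4(ii), the threshold $b\ln(np)/n$ removes all the noise if $b>b^*=1/I(\rho_{1/2})$, and fails to do so if $b<b^*$. If $f$ is even and strictly decreasing on $(0,\infty)$, its central intervals are the intervals $(-w,w)$, with ratio $2wf(w)/P(-w,w)$. In the examples below this ratio decreases in $w$, so $\rho_{1/2}$ is its value at the upper quartile. The Cauchy law has no variance and is not covered by (1).

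| Noise | Ratio of $(-w,w)$ | $\rho_{1/2}$ | $b^*$ |
|---|---|---|---|
| Gaussian | $1/\int_0^1e^{w^2(1-u^2)/2}du$ | $\approx0.857$ | $\approx88.8$ |
| Laplace | $w/(e^w-1)$ | $\ln2$ | $\approx16.8$ |
| Cauchy | $w/\{(1+w^2)\arctan w\}$ | $2/\pi$ | $\approx11.3$ |

### 3.2. Exponential dimension

The Gaussian law is the reference recommended in [1] for choosing a threshold. For it, (4) reduces to a problem in three real variables. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $N(w)=2\Phi(w)-1$.

**Proposition 1.** *With $m=m_1+m_2$,*

$$
J_\varphi(\alpha)=\inf\Big\{\frac{w^2m_1m_2}{2m}+\sum_{i=1}^2m_i\ln\frac{m_i}{N(wm_i/m)}+(1-m)\ln\frac{1-m}{1-N(w)}\Big\},
$$

*where the infimum is over $w>0$ and $m_1,m_2\ge\alpha$ with $1/2\le m\le1$.*

In particular, $J_\varphi(1/2)=\min_{v>0}[v^2/2-\ln\{2N(v)\}]\approx0.170$. Taking $m_1=m_2=1/4$ and $N(w)=1/2$ gives $J_\varphi(1/4)<0.0011$. By Theorem 2, a constant $b$ that works for all $p$ must therefore exceed $227$, which is much larger than $b^*$.

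## 4. Discussion

Two quantities govern the largest noise score. The ratio $\rho_{1/2}$ determines it for unimodal noise in subexponential dimension, and the function $J_f$ determines which fixed thresholds succeed in exponential dimension.

We have not optimized the factor $n^6$ in Theorem 1 or the numerical constants in (6), so these bounds are conservative at moderate sample sizes. The optimal thresholds also depend on the noise density. Estimating $\rho_{1/2}$ and $J_f$ from the data is a natural next problem.

## Appendix A

### A.1. Regularity conditions and proofs

We assume that the observations of a feature are distinct, which holds almost surely, and we write them as $x_1<\dots<x_n$. Let $D$ be the supremum of $|P_n(A)-P(A)|$ over all intervals $A$. The Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [11] gives

$$
\Pr(D>\varepsilon)\le2e^{-n\varepsilon^2/2}.\tag{A.1}
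$$

The following lemmas are proved in A.1.7–A.1.9. We also use their mirror images.

**Lemma 1.**

*(a) Each cluster present at time $t>0$ consists of the observations between two zeros of a $(1/t)$-barrier of $P_n$. For a merge at time $t$, there is such a barrier with zeros $L<s<R$, and the merged clusters are the observations in $(L,s)$ and $(s,R)$.*

*(b) Every observation is at distance at least $t/(2n)$ from every zero of a $(1/t)$-barrier of $P_n$.*

*(c) If a barrier of $P_n$ has exactly three zeros $L<s<R$, then the algorithm merges the set of observations in $(L,s)$ with the set in $(s,R)$.*

**Lemma 2.** *Let $f$ be unimodal.*

*(a) If $(L,R)$ is balanced with height $h$ and $f$ is not constant on it, then its ratio is at most $\{f(L+)\vee f(R-)\}/h<1$. The endpoints of any central interval of height $h$ are zeros of an $h$-barrier of $P$, and $f$ is nonincreasing to the right of the interval.*

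*(b) If $(L_0,R_0)$ is central and $s>R_0$, there is a central interval $(L_1,s)$ with $L_1\le L_0$ and no greater height.*

*(c) Central intervals of every mass $m\in(0,1)$ exist.*

*(d) If $\omega(f)<m<1$, then $0<\rho_m(f)<1$. Under the conditions on $f$ in Theorem 4(ii), $\rho_m(f)\to\rho_{1/2}(f)$ as $m\uparrow1/2$.*

**Lemma 3.** *Let $f$ be unimodal, and let $(L_0,R_0)$ be central with mass $m$, height $h_0$ and ratio at most $\rho$. Let $W_n$ be an $h$-barrier of $P_n$.*

*(a) If $W_n$ has a zero in $[L_0,R_0]$, then $h\ge h_0(1-2D/m)$.*

*(b) If $W_n$ has zeros $L$ and $R$ with $L<R_0<R$, then $(1-\rho)h_0(R-R_0)\le D+(h_0/h-1)_+$.*

#### A.1.1. Proof of Theorem 1

By the union bound it suffices to treat one feature. Put $k=\lceil\alpha n\rceil\ge3$. Fix $n_1,n_2\ge k$ with $n/2\le n_1+n_2\le n$, and put $n_0=n-n_1-n_2$ and $m_i=n_i/n$. Divide the labels of the unsorted observations $X_1,\dots,X_n$ into groups $0,1,2$ of these sizes. Let $E$ be the event that the algorithm merges group 1, on the left, with group 2. The number of such divisions is

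$$
\mathcal N=\frac{n!}{n_0!\,n_1!\,n_2!}\le\prod_im_i^{-n_i}.
$$

Terms multiplied by $m_0$ are read as zero when $n_0=0$.

*Conditioning on the means.* Let $\theta=(\mu_1,\mu_2)$ be the means of groups 1 and 2. On $E$, the parameters of the barrier in Lemma 1(a) are functions of $\theta$, determined by

$$
\mu_1=s-tm_1/2,\qquad\mu_2=s+tm_2/2,\qquad L=s-tm_1,\qquad R=s+tm_2.\tag{A.2}
$$

Single out one label in each of groups 1 and 2. A linear change of variables gives $\Pr(E)=\int q(\theta)\,d\theta$, where

$$
q(\theta)=n_1n_2\int\mathbf 1_E\,f(y_1)f(y_2)\,dP^{\otimes(n-2)}.
$$

Here $y_i$, the singled-out coordinate, equals $n_i\mu_i$ minus the sum of the other coordinates in group $i$.

Fix $\theta$ with $q(\theta)>0$. On the affine space of samples with group means $\theta$, let $Q$ be the law with density proportional to $\mathbf 1_E\prod_lf(X_l)$. It is invariant under permutations within each group, so all coordinates in group $i$ have the same marginal $\nu_i$. Put

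$$
\nu=\mathrm E_QP_n=\sum_im_i\nu_i .
$$

For fixed $h$ and $s$, formula (3) is affine in the measure. Averaging under $Q$ shows that $\nu$ has a $(1/t)$-barrier with zeros $L,s,R$. Thus $\nu\in\Gamma_\alpha$, and $\mathcal K:=K(\nu\|P)\ge J_f(\alpha)$.

*An entropy bound for $q$.* Under $Q$, the $n-2$ coordinates that were not singled out have density at most $n_1n_2\|f\|_\infty^2/q(\theta)$ relative to $P^{\otimes(n-2)}$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. With $K_i=K(\nu_i\|P)$, this gives

$$
n_0K_0+(n_1-1)K_1+(n_2-1)K_2\le\ln\{n_1n_2\|f\|_\infty^2/q(\theta)\}.
$$

In particular, these entropies are finite. By Lemma 1(b), the measures $\nu_1,\nu_2,\nu_0$ are carried by the disjoint sets

$$
A_1=(L,\,s-t/(2n)],\qquad A_2=[s+t/(2n),\,R),\qquad A_0=\mathbb R\setminus(A_1\cup A_2).
$$

Hence $\mathcal K=\sum_im_i(K_i+\ln m_i)$, and

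$$
\mathcal Nq(\theta)\le n_1n_2\|f\|_\infty^2\exp(-n\mathcal K+K_1+K_2).\tag{A.3}
$$

Let $\pi_i=P(A_i)$, so that $K_i\ge-\ln\pi_i$. The numbers $d_i=m_i(K_i+\ln m_i)-m_i+\pi_i$ are then nonnegative, and they sum to $\mathcal K$. For $i=1,2$ we have $K_i\le d_i/\alpha+1-\ln m_i$. Therefore

$$
e^{K_1+K_2}\le\pi_1\pi_2\,e^{2K_1+2K_2}\le\frac{e^4\pi_1\pi_2}{(m_1m_2)^2}\,e^{2\mathcal K/\alpha}.
$$

Substituting in (A.3) and using $n>2/\alpha$, we obtain

$$
\mathcal Nq(\theta)\le\frac{e^4n^4\|f\|_\infty^2}{n_1n_2}\,\pi_1\pi_2\exp\{-(n-2/\alpha)J_f(\alpha)\}.\tag{A.4}
$$

*Integration.* By (A.2), $d\theta=\tfrac12(m_1+m_2)\,ds\,dt$. Let $X,X'$ be independent with law $P$. If $X\in A_1$ and $X'\in A_2$, then $X+t/(2n)\le s\le X'-t/(2n)$. The pairs $(s,t)$ with $t>0$ that satisfy these inequalities form a triangle of area $n(X'-X)_+^2/2$. Since $\mathrm E(X'-X)_+^2=\sigma^2$, Fubini's theorem gives $\int\pi_1\pi_2\,d\theta\le n\sigma^2/4$.

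Integrate (A.4) and sum over $n_1,n_2$. The theorem follows from $\sum(n_1n_2)^{-1}\le(\ln n)^2\le4n/e^2$ and $e^2<8$. $\square$

#### A.1.2. Proof of Theorem 2 and Corollaries 1 and 2

*Upper bound.* Suppose that $\nu_l\in\Gamma_{\alpha_l}$, that $\alpha_l\to\alpha>0$, and that $\nu_l$ converges weakly to an atomless $\nu$. We claim that $\nu\in\Gamma_\alpha$.

Let $h_l,L_l,s_l,R_l$ be the parameters of the barriers. The points $s_l$ are bounded by tightness, since there is mass at least $\alpha_l$ on each side of $s_l$. Nonnegativity of (3) at $s_l\pm x$ gives

$$
h_lx^2\ge\int(x-|y-s_l|)_+\,\nu_l(dy).
$$

Taking $x$ large shows that $h_l$ is bounded away from zero. Thus $R_l-L_l\le1/h_l$ is bounded. Also $h_l$ is bounded above, since otherwise $\nu$ would have an atom. Along a subsequence all four parameters converge, and the functions (3) converge locally uniformly. This proves the claim.

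Sanov's theorem [4, Theorem 6.2.10] states that $\limsup n^{-1}\ln\Pr(P_n\in A)\le-\inf_AK(\cdot\|P)$ for weakly closed $A$, and that $K(\cdot\|P)$ has weakly compact level sets. Measures of finite relative entropy are atomless. By the claim, closing $\Gamma_{\alpha'}$ does not change the infimum, so the upper limit in the theorem is at most $-J_f(\alpha')$ for every $\alpha'<\alpha$. The claim, applied to a convergent sequence of near-minimizers, also gives $J_f(\alpha')\uparrow J_f(\alpha)$ as $\alpha'\uparrow\alpha$.

*Lower bound.* Let $\nu\in\Gamma_\alpha$ have finite relative entropy, with $h$-barrier $W$ and zeros $L,s,R$. Write $\nu=\sum_{i=0}^3m_i\nu_i$, where the $\nu_i$ are its conditional laws on $(-\infty,L)$, $(L,s)$, $(s,R)$ and $(R,\infty)$. Pieces of mass zero are omitted. We first perturb $\nu$ to remove any other zeros of $W$.

For $i=1,2$, condition $\nu_i$ on lying between its quantiles of orders $\eta$ and $1-\eta_i$. Here $\eta>0$ is small, and $\eta_i>0$ is chosen to preserve the mean. This is possible, with $\eta_i\to0$ as $\eta\to0$, because $\nu_i$ is atomless. Condition $\nu_0$ on lying below its $(1-\eta)$-quantile, and $\nu_3$ on lying above its $\eta$-quantile. Call the resulting laws $\tilde\nu_i$, and put $\tilde\nu=\sum_im_i\tilde\nu_i$. Then $\tilde\nu$ vanishes near $L,s,R$. By dominated convergence, $K(\tilde\nu\|P)\to K(\nu\|P)$ as $\eta\to0$.

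Define $\tilde W$ by (3) with $\tilde\nu$ in place of $\nu$. Masses and the two middle means are unchanged, so $\tilde W=\tilde W'=0$ at $L,s,R$. We show that $\tilde W>0$ elsewhere. Writing $F_i,\tilde F_i$ for the distribution functions, we have on $(s,R)$

$$
\tilde W(x)-W(x)=m_2\int_s^x(F_2-\tilde F_2).
$$

For some $u\in(0,1)$, the integrand is positive where $0<F_2<u$ and negative where $u<F_2<1$. Its integral over $(s,R)$ is zero. Hence $\tilde W>W\ge0$ where $0<F_2<1$. Where $F_2$ is $0$ or $1$, the function $\tilde W$ equals $h(x-s)^2/2$ or $h(R-x)^2/2$, respectively. On $(R,\infty)$, we similarly have $\tilde W>W$ where $F_3>0$, and $\tilde W=h(x-R)^2/2$ otherwise or if $m_3=0$. The left side is symmetric.

Put $n_i=\lfloor m_in\rfloor$ for $i\ne2$, and let $n_2$ be the remainder. Then $n_1\wedge n_2>\alpha n-1$ and $n_1+n_2\ge n/2$. Draw $n_i$ independent observations from each $\tilde\nu_i$. Define $t_n,L_n,s_n,R_n$ from the two middle sample means by (A.2), with masses $n_i/n$. These parameters converge in probability to $1/h,L,s,R$.

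Let $W_n$ be the function (3) for $P_n$, $1/t_n$ and $s_n$. With probability tending to one, $W_n$ has double zeros at $L_n,s_n,R_n$ and is a quadratic on fixed neighborhoods of $L,s,R$, because those neighborhoods contain no observations. On the rest of any fixed compact set it is positive, by uniform convergence to $\tilde W$. Outside a large compact set it is positive because $W_n(x)\ge(x-s_n)^2/(2t_n)-|x-s_n|$. By Lemma 1(c), $S>\alpha-1/n$ with probability tending to one.

The log-likelihood ratio of this sampling scheme to $P^{\otimes n}$ is $\sum_in_iK(\tilde\nu_i\|P)+o_p(n)$, by the law of large numbers. Different assignments of labels to the four intervals give disjoint events. Changing measure yields

$$
\Pr(S>\alpha-1/n)\ge\frac{n!}{\prod_in_i!}\exp\Big\{-\sum_in_iK(\tilde\nu_i\|P)-o(n)\Big\}=e^{-nK(\tilde\nu\|P)-o(n)}.
$$

Let $\eta\to0$ and take the infimum over $\nu$. This proves the limit. The statements about $S_{\max}$ follow from the union bound and from independence, and Corollary 2 follows directly from them.

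For Corollary 1, suppose that $J_f(\alpha)\ge c\alpha$ throughout. Theorem 1 gives $\Pr(S_{\max}\ge\alpha)\le8B^2n^6p\,e^{-c(n\alpha-2)}$, so $b=8/c$ works for all $p$.

Conversely, suppose that logarithmic screening holds with constants $b,\kappa$, and that $J_f(\alpha)<\kappa'<\kappa\wedge(\alpha/b)$ for some $f,\alpha,\kappa'$. Take $\lfloor e^{\kappa'n}\rfloor$ independent features with density $f$. By Theorem 2, $S_{\max}>\alpha-1/n>b\kappa'$ with probability tending to one, a contradiction. Hence $J_f(\alpha)\ge\alpha\{2\kappa\wedge(1/b)\}$. $\square$

#### A.1.3. Proof of Theorem 3

Consider one feature on the event $D\le\varepsilon$, and put $\rho'=\rho/(1-8\varepsilon)$. Since $\varepsilon\le(1-\rho)/100$, we have $\rho'<1$. Suppose that a merge has size at least $k/n$. Let $L<s<R$ be the zeros of its $h$-barrier from Lemma 1(a), and let $(L_0,R_0)$ be a central interval of mass $m$ and height $h_0$.

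First suppose that $s\in[L_0,R_0]$. Lemma 3(a) gives $h\ge(1-8\varepsilon)h_0$, so $h_0/h-1\le9\varepsilon$. By Lemma 3(b) and its mirror image, the part of $(L,R)$ on either side of $(L_0,R_0)$ has $P$-mass at most $10\varepsilon/(1-\rho)$. Thus

$$
P_n(L,R)\le m+\frac{21\varepsilon}{1-\rho}<\frac12,
$$

which is impossible for a merge of positive size.

So $s\notin[L_0,R_0]$, say $s>R_0$. By Lemma 2(b), there is a central interval $(L_1,s)$ of mass at least $m$ and some height $h_1$. Lemma 3(a) gives $h\ge(1-8\varepsilon)h_1$, and hence $f\le\rho h_1\le\rho'h$ on $(s,\infty)$.

The right cluster has $r+1\ge k$ observations, and $R-s=(r+1)/(nh)$. By Lemma 1(b), its range is at most $r/(nh)$. The uniform order statistics $U_i=P(-\infty,x_i]$ therefore satisfy

$$
U_{i+r}-U_i\le\rho'r/n\qquad\text{for some }i\text{ and some }r\ge k-1.\tag{A.5}
$$

The case $s<L_0$ leads to the same event.

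For fixed $i$, the sequence $(U_{i+r}-U_i)_{r\le n-i}$ has the law of $(U_r)_{r\le n-i}$. We bound the latter by the maximal inequality of Wellner [14], whose short proof we include. Let $Y(u)=\#\{l:U_l\le u\}$ and $u_0=\rho'(k-1)/n$. If $U_r\le\rho'r/n$ for some $r\ge k-1$, then $\sup_{u_0\le u\le1}u_0Y(u)/u\ge k-1$. The process $Y(u)/u$ is a reverse martingale. Doob's inequality, with $\lambda=-\ln\rho'$, bounds the probability of this event by

$$
e^{-\lambda(k-1)}\,\mathrm Ee^{\lambda Y(u_0)}\le\exp[(k-1)\{\rho'(e^\lambda-1)-\lambda\}]=e^{-(k-1)I(\rho')}.
$$

Summing over $i$ and over features, and using (A.1), proves (5).

Now take $\varepsilon=\varepsilon_0$. Then $I(\rho')\ge(1-\rho')^2/2\ge\varepsilon_0^2$. Scores never exceed $1/2$, so only $k\le n/2$ matters. For such $k$ the right side of (5) is at most $(n+2)p\,e^{-(k-1)\varepsilon_0^2}$, which gives (6). $\square$

#### A.1.4. Proof of Theorem 4

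(i) If $\omega(f)<1/2$, apply Lemma 2(d) and (6) with $m\in(\omega(f)\vee\tfrac14,\tfrac12)$. If $\omega(f)\ge1/2$, then $P$ has a $(\sup f)$-barrier vanishing on the whole plateau. Hence $P\in\Gamma_{1/4}$ and $J_f(1/4)=0$, and Corollary 1 rules out logarithmic screening.

(ii) Write $\rho=\rho_{1/2}(f)$. For the upper bound, use (5) with $k-1=\lceil(1+\eta)\ln(np)/I\{\rho_m/(1-8\varepsilon)\}\rceil$. Both terms tend to zero. Then let $\eta,\varepsilon\to0$ and $m\uparrow1/2$, using Lemma 2(d).

For the lower bound, fix $0<r'<r<\rho$. After a reflection if necessary, there is a central interval $(L_0,R_0)$ of mass at least $1/2$ and height $h_0$ with $f(R_0+)>rh_0$. By Lemma 2(b), we may increase $R_0$ slightly, so that the mass exceeds $1/2$ and this inequality persists. Choose $\gamma>0$ with $f>rh_0$ on $(R_0,R_0+2\gamma)$, and put $V=(R_0+\gamma,R_0+2\gamma)$. Fix a small $\varepsilon>0$ and define $t$ by $1/t=(1-5\varepsilon)h_0$.

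Suppose that $D\le\varepsilon$. By Lemma 3(a), no $(1/t)$-barrier of $P_n$ vanishes in $[L_0,R_0]$. By Lemma 1(a), a single cluster at time $t$ contains all observations in this interval. For small $\varepsilon$ it has at least $n/2$ members, and by Lemma 3(b) it does not meet $V$. If $k$ observations in $V$ share a cluster at time $t$, then the later merge that unites them with the large cluster has size at least $k/n$.

We find such observations by the method of [9]. Represent $U_i=T_i/T_{n+1}$, where $T_i$ is a sum of $i$ independent standard exponentials. The event $A=\{D\le\varepsilon,\ T_{n+1}\ge(1-5\varepsilon)n\}$ has probability at least $1-3e^{-cn}$ for some $c>0$. On $A$, the window $V$ contains $x_i$ for all $i/n$ in a fixed nondegenerate interval, and for these ranks

$$
x_{i+1}-x_i\le\frac t{rn}(T_{i+1}-T_i).\tag{A.6}
$$

For $k=o(n)$, these ranks contain at least $c'n/k$ disjoint runs $a+1,\dots,a+k$, where $c'>0$. Call a run *tight* if

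$$
\max_{1\le l\le k}|T_{a+l}-T_a-r'l|\le(r-r')k/5 .
$$

Cut a tight run at any rank. The means of the $T_i$ over the two parts differ by less than $rk/2$. This difference is a nonnegative combination of spacings, so by (A.6) the means of the $x_i$ differ by less than $tk/(2n)$. The point at the cut then lies strictly above the chord of the function $H_t$ of A.1.7 over the run, so it is not a cluster boundary. Thus, on $A$, a tight run lies in one cluster at time $t$, and $S\ge k/n$.

Distinct runs are tight independently. If the exponentials had mean $r'$, a run would be tight with probability tending to one as $k\to\infty$. That law has relative entropy $I(r')$ with respect to the standard exponential law. By a change of measure, a run is tight with probability at least $e^{-kI(r')-o(k)}$. For independent features,

$$
\Pr(S_{\max}<k/n)\le\exp\Big\{-\frac{c'np}k\,e^{-kI(r')-o(k)}\Big\}+3pe^{-cn}.
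$$

This tends to zero for $k=\lfloor(1-\eta)\ln(np)/I(r')\rfloor$ and any $\eta\in(0,1)$. Let $\eta\to0$ and $r'\uparrow\rho$. $\square$

#### A.1.5. Conditions C1 and C2 imply the hypothesis of Theorem 3

Let $g$ be a noise density standardized to mean zero and variance one. Let $\mu_{\ell,r}$ be its conditional mean on $(\ell,r)$, and put $G_{\ell,r}(a)=\mu_{a,r}-\mu_{\ell,a}$. We use the following parts of the conditions in [1].

- **C1.** The density $g$ is differentiable and unimodal, with $\|g\|_\infty+\|g'\|_\infty<C$. As in [12], unimodality here means strict monotonicity on each side of the mode within the support.
- **C2.** Let $(\ell,r)$ be an interval of mass at least $0.49$ on the path of the population procedure of [12]. If an endpoint maximizes $G_{\ell,r}$ and lies between the quantiles of orders $\tau$ and $1-\tau$, then $|G'_{\ell,r}|>c_\tau$ there.

By [12, Proposition 3], the population procedure is unique and makes no splits for such a density. It shrinks the support through nested intervals, moving an endpoint only while that endpoint maximizes $G_{\ell,r}$. The two endpoint values are $\mu_{\ell,r}-\ell$ and $r-\mu_{\ell,r}$.

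Let $(L,R)$ be central with height $h$, and let $(\ell_0,r_0)$ be its intersection with the support. If $r>R$, the argument for Lemma 2(b), with $g<h$ beyond $R$, gives

$$
r-\mu_{\ell_0,r}>\mu_{\ell_0,r}-L\ge\mu_{\ell_0,r}-\ell_0 .
$$

So the left endpoint cannot pass $\ell_0$ before the right endpoint reaches $r_0$, and vice versa. Hence $(\ell_0,r_0)$ is on the path. An endpoint $e\in\{L,R\}$ inside the support attains the larger endpoint value, $(R-L)/2$. Since there is no split, $e$ maximizes $G_{\ell_0,r_0}$. Differentiation gives

$$
|G'_{\ell_0,r_0}(e)|=\{1-g(e)/h\}/2.\tag{A.7}
$$

Suppose now that a sequence of densities satisfies C1 and C2 with common constants, and has central intervals of mass at least $0.49$ and ratio at least $1-\eta$, where $\eta\to0$. By Lemma 2(a) we may assume that $g(R-)\ge(1-\eta)h$. With $a=\inf\{x\in(L,R):g(x)>h\}$, we have $g\le h$ on $(L,a)$ and $g\ge(1-\eta)h$ on $(a,R)$. Balance gives $\int_L^R(y-a)(g-h)\,dy=0$, and therefore

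$$
\int_L^R|y-a|\,|g-h|\,dy\le\eta h(R-L)^2 .
$$

After rescaling $(L,R)$ to $(0,1)$, the probability densities $g/h$ converge to $1$ in measure, hence in $L^1$. Unit variance then bounds $R-L$ above, and so bounds $h$ below. The bound on $g'$ makes the convergence uniform on $(\ell_0,r_0)$.

Take a central interval of mass exactly $0.49$. Its intersection with the support is on the path, so it lies in $(\ell_0,r_0)$. Its height is thus at most $\{1+o(1)\}h$. One of its endpoints lies between the quartiles, and there (A.7) tends to zero. This contradicts C2 with $\tau=1/4$. Hence $\rho_{0.49}(g)$ is bounded away from one in terms of the constants in C1 and C2. $\square$

#### A.1.6. Proof of Proposition 1

Fix the masses $m_1,m_2$ of $(L,s)$ and $(s,R)$, and write $(L,R)=(c-w,c+w)$. The barrier has $h=m/(2w)$. The two intervals have half-widths $w_i=wm_i/m$ and midpoints $\mu_1=c-w_2$ and $\mu_2=c+w_1$.

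Let $\psi_i$ be the normal law with mean $\mu_i$ and variance one, conditioned on the $i$th interval. Any law $\nu_i$ on that interval with mean $\mu_i$ satisfies

$$
K(\nu_i\|P)=K(\nu_i\|\psi_i)+\mu_i^2/2-\ln N(w_i).
$$

With $\pi_0=1-\Phi(c+w)+\Phi(c-w)$, it follows that $K(\nu\|P)$ is at least

$$
\Lambda(c,w)=\frac{mc^2}2+\frac{w^2m_1m_2}{2m}+\sum_{i=1}^2m_i\ln\frac{m_i}{N(w_i)}+(1-m)\ln\frac{1-m}{\pi_0}.
$$

Equality holds for the measure $\nu^*$ that equals $m_i\psi_i$ on the two intervals and has density $\gamma\varphi$ outside them, where $\gamma=(1-m)/\pi_0$.

The function $\Lambda$ tends to infinity as $|c|+w\to\infty$ or $w\to0$, so it has a minimizer. Put $\zeta=\gamma\{\varphi(c-w)+\varphi(c+w)\}$. The first-order conditions are

$$
mc=\zeta\tanh(cw),\qquad w\zeta=\sum_{i=1}^2m_i\frac{w_iN'(w_i)}{N(w_i)}-\frac{w^2m_1m_2}m .
$$

Since $vN'(v)<N(v)$ for $v>0$, the second gives $w\zeta<m$. The first then forces $c=0$, and so $\gamma\varphi(w)<h$.

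At the minimizer, the density of $\nu^*$ is thus below $h$ outside $(L,R)$. On each of the two intervals it is unimodal and balanced, with height $h$. The proof of Lemma 2(a) shows that (3) is nonnegative, so $\nu^*\in\Gamma_\alpha$. Minimizing over $m_1,m_2$ completes the proof. $\square$

#### A.1.7. Proof of Lemma 1

Put $H_t(i)=n^{-1}\sum_{l\le i}x_l-ti^2/(2n^2)$ for $0\le i\le n$. At time $t$, join the points $(i/n,H_t(i))$ at the cluster boundaries by line segments. The slope over a cluster with ranks $a+1,\dots,b$ is its mean minus $t(a+b)/(2n)$. Two adjacent slopes are therefore increasing until the time (2), when they become equal.

This polygon is always the greatest convex minorant of the $n+1$ points. The statement holds at $t=0$. Between merges the polygon stays convex, and the height of each point above the chord of its cluster increases with $t$. A merge joins two collinear edges and leaves the polygon unchanged.

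Every continuous function with second derivative $1/t-P_n$ can be written, for some $\beta$ and $c$, as

$$
W(x)=\frac{(x-c)^2}{2t}-\beta-\frac1n\sum_l(x-x_l)_+=\min_{0\le i\le n}\Big\{H_t(i)-\beta-\frac{ci}n+\frac{(x-c-ti/n)^2}{2t}\Big\}.
$$

So $W$ is a barrier exactly when the line $\beta+cu$ lies on or below all the points. Its zeros are then the numbers $c+ti/n$ for which the line touches the $i$th point. Comparing a contact index $i$ with $i\pm1$ gives

$$
x_i+t/(2n)\le c+ti/n\le x_{i+1}-t/(2n),
$$

whenever these observations exist. This proves (b). Extending one edge, or two collinear edges, of the polygon proves (a).

In (c), the line touches at exactly three indices $a<i<b$. For times near $t$, the indices $a$ and $b$ are vertices of the minorant, and all indices between them other than $i$ lie strictly above it. The index $i$ is a vertex just before $t$ and lies strictly above the minorant just after $t$. This is the asserted merge. $\square$

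#### A.1.8. Proof of Lemma 2

Unimodality gives $f(y)\ge f(x)\wedge f(x')$ for $x<y<x'$.

(a) Suppose that $f$ is not constant on $(L,R)$, and let $a=\inf\{x\in(L,R):f(x)>h\}$. If $f(R-)\ge h$, then $(y-a)\{f(y)-h\}\ge0$ on $(L,R)$. Balance makes its integral zero, which is a contradiction. Hence $f(R-)<h$, and likewise $f(L+)<h$. Since $f>h$ somewhere in between, unimodality gives the bound on the ratio.

For a central interval, put $W(x)=\int_L^x(x-y)\{h-f(y)\}\,dy$. Balance gives $W=W'=0$ at $L$ and $R$. Inside the interval, $h-f$ is either zero or has the sign pattern $+,-,+$. In the latter case $W'$ is first nonnegative and then nonpositive, so $W\ge0$. Outside, $W\ge0$ because $f\le h$. Finally, $f\ge h$ somewhere inside and $f\le h$ outside, so $f$ is nonincreasing on $(R,\infty)$.

(b) Put $\Delta(L)=\int_L^s\{y-(L+s)/2\}f(y)\,dy$. Replacing $f$ on $(L_0,R_0)$ by the height $h_0$ does not change $\Delta(L_0)$, and it produces a nonincreasing function on $(L_0,s)$. Hence $\Delta(L_0)\le0$. By dominated convergence, $\Delta(L)/|L|\to P(-\infty,s)/2>0$ as $L\to-\infty$. So some $(L_1,s)$ with $L_1\le L_0$ is balanced. Its height is at most $h_0$, since $f\le h_0$ outside $[L_0,R_0]$. If $f$ is not constant on it, it is central by (a). Otherwise its height is $h_0$, and it is again central.

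(c) The density $f_\eta=(1-\eta)f+\eta\varphi(\cdot-z)$ is positive, unimodal and constant on no interval. Slide an interval of $f_\eta$-mass $m$ from left to right. As in (b), its mean exceeds its midpoint at one extreme and falls below it at the other. One such interval is therefore balanced. By (a), it is central and its closure contains $z$.

Consider balanced intervals, for $f$ or $f_\eta$, that have mass at least $m$, contain $z$ in their closure, and have lengths $\ell\to\infty$. They satisfy

$$
\frac{|(L+R)/2-z|}\ell\le\frac1m\int\Big(\frac{|y-z|}\ell\wedge1\Big)\{f(y)+\varphi(y-z)\}\,dy\longrightarrow0.\tag{A.8}
$$

Their masses then tend to one. Hence the intervals of mass $m$ stay bounded as $\eta\to0$. Any subsequential limit is central for $f$ and has mass $m$.

(d) Positivity follows from (c). A central interval on which $f$ is constant lies in the modal plateau. So central intervals of mass at least $m>\omega(f)$ have ratio less than one and contain $z$ in their closure. Take a sequence of them whose ratios tend to $\rho_m(f)$.

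If their lengths tended to infinity along a subsequence, then (A.8) and $|x|f(x)\to0$ would make the ratios tend to zero. So a subsequence converges to a central interval $(L,R)$ of mass at least $m$ and height $h$. By unimodality and (a), the limit of the ratios is at most $\{f(L+)\vee f(R-)\}/h<1$.

For the last statement, take central intervals of masses at least $m_l\uparrow1/2$ whose ratios tend to $\lim_{m\uparrow1/2}\rho_m(f)$. If infinitely many have mass at least $1/2$, this limit is at most $\rho_{1/2}(f)$. Otherwise a subsequence converges to a central interval of mass $1/2$. By continuity at its endpoints, $\{f(L+)\vee f(R-)\}/h$ equals its ratio, which is at most $\rho_{1/2}(f)$. The reverse inequality holds because $\rho_m$ is nonincreasing in $m$. $\square$

#### A.1.9. Proof of Lemma 3

Let $W$ be the $h_0$-barrier of $P$ that vanishes at $L_0$ and $R_0$, and put $Z=W-W_n$. Then $Z\le0$ at $L_0$ and $R_0$, and $Z\ge0$ at the zeros of $W_n$. For $x<y$, the right derivatives satisfy

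$$
|Z'(y)-Z'(x)-(h_0-h)(y-x)|\le D.\tag{A.9}
$$

(a) Let $s$ be the zero. The average of $Z'$ over $(L_0,s)$ is nonnegative, and its average over $(s,R_0)$ is nonpositive. If one of these intervals is empty, use $Z'(s)=0$ in place of that average. Averaging (A.9) gives $(h_0-h)(R_0-L_0)/2\le D$. The claim follows from $R_0-L_0=m/h_0$.

(b) Since $Z(L)\ge0\ge Z(R_0)$, there is $\xi\in(L,R_0)$ with $Z'(\xi)\le0$. By (A.9) and $h(R-L)\le1$, we get $Z'(R)\le D+(h_0/h-1)_+$. On the other hand,

$$
Z'(R)=W'(R)=\int_{R_0}^R(h_0-f)\ge(1-\rho)h_0(R-R_0).\qquad\square
$$
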